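# PRODUCT KERNELS ARE EXTREMAL, UP TO CONSTANTS, FOR WEIGHTED U-STATISTICS WITH A GIVEN MARGINAL LAW

Claude

*Autonomous unpublished manuscript*

*Consider a U-statistic of order $d$ in independent variables with arbitrary nonnegative weights. Suppose that its kernels have rank at least $r$ and that their unconditional moments are dominated by those of one symmetric variable $W$. We show that for every $p\ge2$ its $L_p$ norm is at most $C(d)$ times the norm obtained from a product kernel, made of one copy of $W$ and $r-1$ random signs. The constant does not depend on $p$, the weights or the law of $W$. If the moments of $W$ grow regularly, the comparison also holds for tails. For canonical kernels and weights of unit Euclidean norm we deduce the worst-case moments up to constants and, under a Weibull tail bound, the exact worst-case tail exponent.*

Mathematics Subject Classification: 60E15, 60F10.

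## 1. Introduction. Notation. Statement of the question.

Let $X_1,\dots,X_n$ be independent random elements, not necessarily identically distributed. Let $I(d,n)$ be the set of all $I=(i_1,\dots,i_d)$ with $1\le i_1<\dots<i_d\le n$. For non-random weights $b(I)\ge0$ and real kernels $\Phi_I=\Phi_I(X_{i_1},\dots,X_{i_d})$ put
$$U=\sum_{I\in I(d,n)}b(I)\,\Phi_I. \tag{1.1}$$
The kernels need not be symmetric. They may depend on $I$, so signs of weights can be absorbed into them.

A kernel has *rank at least $r$*, where $1\le r\le d$, if its conditional expectation given any $r-1$ of its arguments vanishes. For $r=d$ it is called *canonical*. We write $|\eta|_p=(\mathbf E|\eta|^p)^{1/p}$ and $B=\{b:\sum b^2(I)=1\}$. Constants $C(\cdot)$ and $c(\cdot)$ are positive, depend only on the arguments shown, and may change between occurrences.

Ostrovsky [1] estimated sums of this shape using only the unconditional laws of their ingredients. He treated two cases. In the first the weights are arbitrary and the summands are products $\prod_m\xi(i_m,m)$, of martingale differences or of independent variables. In the second the kernel is general and the weights are equal. Putting the two side by side suggests a question.

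**If only the law of the summands is known, can general kernels make (1.1) substantially larger than product kernels with the same weights can?**

The answer is no. Fix $p\ge2$ and a symmetric random variable $W$ with $|W|_p<\infty$, and assume that
$$|\Phi_I|_s\le|W|_s\qquad\text{for all } I \text{ and } 2\le s\le p. \tag{1.2}$$
This holds, for example, if $\mathbf P(|\Phi_I|>x)\le\mathbf P(|W|>x)$ for all $x$. Let $W(i)$ be copies of $W$ and $\varepsilon(i,m)$ Rademacher signs, all independent. For $l\in J\subset\{1,\dots,d\}$ define
$$Q_{J,l}=\sum_{I\in I(d,n)}b(I)\,W(i_l)\prod_{m\in J\setminus\{l\}}\varepsilon(i_m,m), \tag{1.3}$$
and write $Q_l$ when $J=\{1,\dots,d\}$.

**Theorem 1.** *Let $p\ge2$, and let the kernels have rank at least $r$ and satisfy (1.2). Then for all nonnegative weights*
$$|U|_p\le C(d)\max_{|J|=r,\ l\in J}|Q_{J,l}|_p. \tag{1.4}$$

Each $Q_{J,l}$ is itself of the form (1.1), with $X_i=(W(i),\varepsilon(i,1),\dots,\varepsilon(i,d))$. Its kernels have rank at least $|J|$ and have exactly the law of $W$. So (1.4) determines the largest possible value of $|U|_p$ within a factor $C(d)$, for each array of weights and each law.

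**Theorem 2.** *Suppose that $|W|_{2s}\le\alpha|W|_s<\infty$ for all $s\ge2$. Let the kernels have rank at least $r$ and satisfy (1.2) for every $p$. Then, with $C=C(d,\alpha)$, for all nonnegative weights and all $x>0$,*
$$\mathbf P(|U|>Cx)\le C\max_{|J|=r,\ l\in J}\mathbf P(|Q_{J,l}|>x). \tag{1.5}$$

Maximizing over $b\in B$, as in [1], gives explicit answers.

**Theorem 3.** *Let the suprema below run over all $n$, all $b\in B$, all independent samples and all canonical kernels obeying the stated condition.*

*(a) For $p\ge2$ and under (1.2), put $\rho=\sup_{2\le s\le p}|W|_s/\sqrt s$. Then*
$$c(d)\,p^{d/2}\rho\le\sup|U|_p\le C(d)\,p^{d/2}\rho.$$

*(b) Let $0<q<\infty$, and require $\mathbf P(|\Phi_I|>y)\le\exp(-y^q)$ for all $y>0$. Then for $x\ge x_0(d,q)$,*
$$e^{-C(d,q)x^N}\le\sup\mathbf P(|U|>x)\le e^{-c(d,q)x^N},\qquad \frac1N=\frac{d-1}2+\frac1{\min(q,2)}.$$

The hypotheses matter. Example 1 shows that (1.4) fails for $p<2$ and that (1.5) fails with a constant depending on $d$ alone. Example 2 shows that the natural analogue of (1.4) fails if each kernel is given its own arbitrary law.

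We now describe earlier work. For polynomial martingales whose summands have tail exponent $q$, Theorem 1 of [1] gives the exponent $(d/2+1/q)^{-1}$. Its extremal example multiplies all terms by one common random factor. For U-statistics with equal weights, [1] and Ostrovsky and Sirota [2] obtained the exponent $(d+1/q)^{-1}$, up to logarithms. Giraudo [3] improved this to $(d/2+1/q)^{-1}$ in the canonical case.

Giraudo's exponent also follows for all $b\in B$ from symmetrization and hypercontractivity [4], which give $|U|_p\le C(d)p^{d/2}|W|_p$. Theorem 3 replaces $|W|_p$ here by $\rho$ and yields a strictly larger exponent for every $q$. Its optimality refers to the whole class $B$; for a particular array the sharp statement is Theorem 1.

The inequalities of Giné, Latała and Zinn [5] and of Adamczak [6] use finer data, namely operator norms and conditional moments of the kernels. They can be better for a particular kernel. They do not give (1.4), since they contain the term $p^d\,\big|\max_I b(I)|\Phi_I|\big|_p$. Two-sided moment estimates for product kernels are due to Latała [7] for Gaussian factors and to Meller [8] for factors with regular moment growth. Theorem 1 allows such estimates to be applied to general kernels. Without using degeneracy, comparison with independent summands goes back to Hoeffding [9]; see also Janson [10], and Ke [11] for statistics indexed by arbitrary graphs. I have not found (1.4) in the literature.

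The proof indexes the terms of a moment by hypergraphs. On certain *admissible* hypergraphs, Finner's inequality [12] produces exactly the moments that occur in $Q_l$. Every hypergraph contains an admissible one with a fixed fraction of its edges. We show that this lets us discard the other terms before averaging over the sample. The admissible part is found by the rounding rule of Bansal, Korula, Nagarajan and Srinivasan [13], devised for sparse packing problems.

## 2. Main result: comparison of moments.

Put $t=\lfloor p/2\rfloor$, so that $2t\le p<2t+2$.

Let $V_1,\dots,V_d$ be disjoint finite sets of *vertices*. An *edge* is an element $e=(e_1,\dots,e_d)$ of $\mathcal E=V_1\times\dots\times V_d$. A *word* $G$ of length $j$ is an element of $\mathcal E^j$, and a *subword* is a subsequence. Repeated edges of a word are treated as distinct. The *degree* $k_v(G)$ is the number of edges of $G$ containing $v$.

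We call $G$ *$l$-admissible* if
$$\sum_{e\in G:\ e\ni u}\frac1{k_{e_l}(G)}\le1\qquad\text{for every vertex }u. \tag{2.1}$$
For $u\in V_l$ this is automatic. Deleting all edges through a vertex of $V_l$ preserves (2.1).

**Lemma 1.** *Let $\kappa=256d^3$. Every word of length $L\ge1$ has, for some $l$, an $l$-admissible subword of length at least $L/\kappa$.*

**Proof.** Let $D_v$ be the degrees in the given word. Assign each edge to one of its vertices of largest degree, and let $S_v$ be the set of edges assigned to $v$. Since $\sum_vD_v=dL$, the vertices with $|S_v|\le D_v/(2d)$ receive at most $L/2$ edges in all. Hence for some $l$ the set $O=\{v\in V_l:|S_v|>D_v/(2d)\}$ satisfies
$$\sum_{v\in O}|S_v|\ge L/(2d).$$

For $v\in O$ and $u\notin V_l$, let $s_v(u)$ be the proportion of edges of $S_v$ that contain $u$. Each such edge contributes $1/|S_v|\le2d/D_v\le2d/D_u$ to this proportion. Only $D_u$ edges contain $u$, so
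$$\sum_{v\in O}s_v(u)\le2d. \tag{2.2}$$

Select the vertices of $O$ independently with probability $\theta=1/(32d^2)$. Say that $u\notin V_l$ is *closed to* $v\in O$ if
$$\sum\{s_w(u):\ w\text{ selected},\ w\ne v,\ s_w(u)\ge s_v(u)\}>1/4.$$
By (2.2) and Markov's inequality this has probability at most $8d\theta$.

An edge of $S_v$ is *blocked* if it contains a vertex closed to $v$. This has probability at most $8d^2\theta=1/4$. So with probability at least $1/2$, no more than half of $S_v$ is blocked, and this event is independent of whether $v$ is selected. If it occurs and $v$ is selected, keep the unblocked edges of $S_v$. The kept edges form a subword $G'$ of expected length at least
$$\frac\theta4\sum_{v\in O}|S_v|\ge\frac L\kappa.$$

It remains to show that $G'$ is always $l$-admissible. The edges of $G'$ through $v\in V_l$ are exactly those kept from $S_v$. Thus $k_v(G')$ is either $0$ or at least $|S_v|/2$.

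Fix $u\notin V_l$. The edges through $v$ contribute at most $\min(1,2s_v(u))$ to the sum (2.1). If at most one $v$ contributes, we are done. Otherwise choose a contributing $v$ with the smallest $s_v(u)$. Since $u$ is not closed to $v$, the values $s_w(u)$ of the other contributors add up to at most $1/4$. By minimality $s_v(u)\le1/4$ as well. The sum (2.1) is therefore at most $2(1/4+1/4)=1$. ∎

For a polynomial $P$ in variables $z_v$, let $\|P\|$ be the Euclidean norm of its coefficients. This is its $L_2$ norm when the $z_v$ are independent and uniform on the unit circle. Write $P\preceq R$ for coefficientwise inequality, so that $0\preceq P\preceq R$ implies $\|P\|\le\|R\|$. A monomial of degree $D$ has at most $2^D$ monomial divisors. Applying the Cauchy–Schwarz inequality to each coefficient of $PR$ therefore gives
$$\|PR\|\le2^{\deg(PR)/2}\,\|P\|\,\|R\|. \tag{2.3}$$

Let $a=(a_e)$ be a nonnegative array. Put $z^e=\prod_{v\in e}z_v$, $z^G=\prod_{e\in G}z^e$, $a_G=\prod_{e\in G}a_e$, and
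$$f_a=\sum_ea_ez^e,\qquad [a]_j=\|f_a^j\|^{1/j}.$$
As $[a]_j$ is the $L_{2j}$ norm of $f_a$, it is nondecreasing in $j$. By (2.3), $[a]_{2j}\le2^{d/2}[a]_j$. Also
$$[a]_j^{2j}=\sum_{G\sim G'}a_Ga_{G'}, \tag{2.4}$$
where the sum runs over pairs of words of length $j$ with the same degree at every vertex.

Let $a^v$ be the restriction of $a$ to the edges containing $v$. Let $\mathcal A(l,j)$ be the set of $l$-admissible words of length $j$ in which all degrees are at most $t$, and put
$$P_{l,j}=\sum_{G\in\mathcal A(l,j)}a_Gz^G.$$

**Lemma 2.** *For $L=\kappa(t+1)$ and every nonnegative array $a$,*
$$[a]_L\le C(d)\Big\{\Big(\sum_v[a^v]_t^p\Big)^{1/p}+\max_l\max_{t<j\le2t}\|P_{l,j}\|^{1/j}\Big\}.$$

**Proof.** Consider a word of length $L$. If some degree exceeds $t$, the word has $t+1$ edges through one vertex. Otherwise Lemma 1 gives an $l$-admissible subword of length at least $t+1$, with all degrees at most $t$. Deleting the edges through one vertex of $V_l$ shortens it by at most $t$. Repeating this as needed, we reach a subword in $\mathcal A(l,j)$ with $t<j\le2t$.

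Put $H_l=\sum_{v\in V_l}f_{a^v}^{\,t+1}$. Summing over the possible positions of the subword, we obtain
$$f_a^L\preceq\sum_l\binom L{t+1}H_l\,f_a^{L-t-1}+\sum_l\sum_{j=t+1}^{2t}\binom LjP_{l,j}\,f_a^{L-j}.$$
There are $d(t+1)\le2^L$ terms, each binomial coefficient is at most $2^L$, and $\|f_a^{L-j}\|\le[a]_L^{L-j}$. By (2.3),
$$[a]_L^L\le2^{(2+d/2)L}\,\|P\|\,[a]_L^{L-j},$$
where either $P=P_{l,j}$, or $P=H_l$ and $j=t+1$. Since $L/j\le\kappa$, we get $[a]_L\le2^{(2+d/2)\kappa}\|P\|^{1/j}$.

Finally, the summands of $H_l$ have no monomials in common. Using $2t+2>p$ and $t+1\le2t$,
$$\|H_l\|^{1/(t+1)}=\Big(\sum_{v\in V_l}[a^v]_{t+1}^{2t+2}\Big)^{1/(2t+2)}\le2^{d/2}\Big(\sum_v[a^v]_t^p\Big)^{1/p}.\qquad∎$$

We use **Finner's inequality** [12] in the following form. Let $Y_1,\dots,Y_j\ge0$, where $Y_i$ is a function of those independent variables $X_v$ for which $v$ lies in a set $A_i$. If $w_i>0$ and $\sum_{i:\,v\in A_i}w_i\le1$ for every $v$, then
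$$\mathbf E\prod_iY_i\le\prod_i\big(\mathbf EY_i^{1/w_i}\big)^{w_i}. \tag{2.5}$$

Write $Q_{J,l}=\sum_iW(i)F_i^{J,l}$, where $F_i^{J,l}$ is the polynomial in the signs that multiplies $W(i)$ in (1.3). Define
$$\Lambda_{J,l}=|Q_{J,l}|_{2t}+|W|_p\Big(\sum_i|F_i^{J,l}|_{2t}^p\Big)^{1/p}.$$
We again omit $J$ when $J=\{1,\dots,d\}$. Averaging first over the signs of the $W(i)$ gives
$$\mathbf E|Q_{J,l}|^p\ge\mathbf E\Big(\sum_i\big(W(i)F_i^{J,l}\big)^2\Big)^{p/2}\ge|W|_p^p\sum_i|F_i^{J,l}|_p^p.$$
Hence
$$\Lambda_{J,l}\le2|Q_{J,l}|_p. \tag{2.6}$$

**Theorem 4.** (Canonical case.) *If $p\ge2$ and the kernels are canonical and satisfy (1.2), then $|U|_p\le C(d)\max_l\Lambda_l$.*

**Proof.** *Step 1: decoupling and symmetrization.* These reductions are standard [4]. Colour $1,\dots,n$ independently and uniformly with $d$ colours. For a colouring $\chi$, let $U_\chi$ be the part of (1.1) in which $\chi(i_m)=m$ for all $m$. Then $U$ is $d^d$ times the average of $U_\chi$, so it suffices to bound $|U_\chi|_p$ for each $\chi$.

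Put $V_m=\chi^{-1}(m)$. Let $b_e=b(e)$ for increasing tuples $e\in\mathcal E$, and set $b_e=0$, $\Phi_e=0$ for the others. Given the variables outside $V_m$, the statistic $U_\chi$ is a sum over $v\in V_m$ of independent centered variables. Symmetrizing successively for $m=1,\dots,d$ gives
$$|U_\chi|_p\le2^d\Big|\sum_eb_e\Phi_e\prod_{v\in e}\varepsilon_v\Big|_p.$$
Realize the signs as $\varepsilon_v=\operatorname{sign}\operatorname{Re}z_v$. Then $\mathbf E(z_v\mid\varepsilon_v)=2\varepsilon_v/\pi$, and Jensen's inequality gives $|U_\chi|_p\le\pi^d|\sum_eb_e\Phi_ez^e|_p$.

Now fix the sample, pass from $L_p$ to $L_{2j}$ in $z$, and replace the coefficients by their moduli. For the random array $a_e=b_e|\Phi_e|$ we obtain
$$|U_\chi|_p\le\pi^d\,\big|[a]_j\big|_p\qquad\text{for every integer }j\ge p/2. \tag{2.7}$$
We take $j=L$ and estimate the two terms in Lemma 2.

*Step 2: edges through one vertex.* In (2.4) with length $t$, each term is a product of $2t$ factors. The inequalities of Minkowski and Hölder in $L_{p/(2t)}$, together with (1.2), give
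$$\big|[a^v]_t\big|_p\le|W|_p\,[b^v]_t.$$
For $v\in V_l$, the sum (2.4) for $[b^v]_t^{2t}$ is part of the expansion of $\mathbf E(F_v^l)^{2t}$, all of whose terms are nonnegative. Therefore
$$\mathbf E\sum_v[a^v]_t^p\le\sum_l\Lambda_l^p. \tag{2.8}$$

*Step 3: admissible words.* Fix $l$ and $t<j\le2t$. For a word with all degrees at most $t$, put
$$\omega(G)=\prod_{v\in V_l}\big(\mathbf EW^{2k_v(G)}\big)^{1/2}.$$
Let $G\in\mathcal A(l,j)$. By (2.1) we may apply (2.5) with $Y_e=\Phi_e^2$ and $w_e=1/k_{e_l}$. We have $2\le2k_{e_l}\le p$, and exactly $k_v$ edges pass through $v\in V_l$. So (1.2) yields
$$\mathbf Ea_G^2\le b_G^2\prod_{e\in G}\big(\mathbf EW^{2k_{e_l}}\big)^{1/k_{e_l}}=b_G^2\,\omega(G)^2.$$
The triangle inequality in $L_2$, applied to each coefficient of $P_{l,j}$, now gives
$$\mathbf E\|P_{l,j}\|^2\le\|R\|^2,\qquad R=\sum_{G\in\mathcal A(l,j)}\omega(G)\,b_Gz^G.$$

For $0\le i\le t$ let $R_i=\sum_{G\in\mathcal E^i}\omega(G)b_Gz^G$, with $R_0=1$. Then
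$$\|R_i\|^2=\sum_{G\sim G'}b_Gb_{G'}\prod_{v\in V_l}\mathbf EW^{2k_v(G)}\le\mathbf EQ_l^{2i}\le\Lambda_l^{2i},$$
because the middle sum is part of the nonnegative expansion of $\mathbf EQ_l^{2i}$.

Every $G\in\mathcal A(l,j)$ splits into three subwords of length at most $t$, no two of which share a vertex of $V_l$. To see this, order $V_l$ and take the longest initial segment of total degree at most $t$. The edges through this segment form the first subword. The edges through the next vertex form the second. Fewer than $t$ edges remain for the third.

The weight $\omega$ is multiplicative over such a splitting, so
$$R\preceq\sum_{\substack{j_1+j_2+j_3=j\\ 0\le j_1,j_2,j_3\le t}}\frac{j!}{j_1!\,j_2!\,j_3!}\,R_{j_1}R_{j_2}R_{j_3}.$$
Two applications of (2.3) give $\|R\|\le(3\cdot2^d\Lambda_l)^j$. Since $2j>p$,
$$\big|\,\|P_{l,j}\|^{1/j}\big|_p\le\big(\mathbf E\|P_{l,j}\|^2\big)^{1/(2j)}\le3\cdot2^d\Lambda_l. \tag{2.9}$$
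Taking the maximum over the $dt$ pairs $(l,j)$ costs a factor $(dt)^{1/p}\le2d$ in $L_p$. The theorem follows from Lemma 2 and (2.7)–(2.9). ∎

**Proof of Theorem 1.** Let $\mathbf E_i$ denote integration over $X_i$. Use the Hoeffding decomposition
$$\Phi_I=\sum_J\pi_J\Phi_I,\qquad\pi_J=\prod_{m\in J}(1-\mathbf E_{i_m})\prod_{m\notin J}\mathbf E_{i_m}.$$
The terms with $|J|<r$ vanish. Each remaining $2^{-|J|}\pi_J\Phi_I$ is a canonical kernel of the variables indexed by $I_J=(i_m)_{m\in J}$, and it satisfies (1.2).

Fix $J$ and put $b_J(K)=\sum_{I:\,I_J=K}b(I)$. Then
$$\sum_Ib(I)\,\pi_J\Phi_I=2^{|J|}\sum_{K\in I(|J|,n)}b_J(K)\,\Psi_K,$$
where each $\Psi_K$ with $b_J(K)>0$ is a convex combination of such kernels. It is therefore canonical and satisfies (1.2). The polynomials that Theorem 4 attaches to the weights $b_J$ are the $Q_{J,l}$ with $l\in J$. Summing over $J$, we find
$$|U|_p\le C(d)\max_{|J|\ge r,\ l\in J}\Lambda_{J,l}.$$

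Given $l\in J$, choose $J'\subset J$ with $l\in J'$ and $|J'|=r$. Replacing $\varepsilon(i,m)$ by $1$ for $m\in J\setminus J'$ does not decrease any term in the expansion of an even moment. Hence $\Lambda_{J,l}\le\Lambda_{J',l}$, and (2.6) completes the proof. ∎

## 3. Comparison of tails.

We use Bonami's inequality [4, Section 3.2]: a Rademacher polynomial $F$ of degree at most $k$ satisfies
$$|F|_{s'}\le\Big(\frac{s'-1}{s-1}\Big)^{k/2}|F|_s,\qquad2\le s\le s'. \tag{3.1}$$

**Proof of Theorem 2.** Let $p$ be even and $Q=Q_{J,l}$. Let $\mathbf E_\varepsilon$ denote averaging over all signs, including those of the $W(i)$. By (3.1),
$$\mathbf E_\varepsilon Q^{2p}\le3^{dp}(\mathbf E_\varepsilon Q^p)^2.$$
The variable $\mathbf E_\varepsilon Q^p$ is a nonnegative combination of monomials $\prod_iW(i)^{k_i}$ with even $k_i$ and $\sum k_i=p$. By the hypothesis on $W$, the $L_2$ norm of each monomial is at most $\alpha^p$ times its mean. Hence $|\mathbf E_\varepsilon Q^p|_2\le\alpha^p\mathbf EQ^p$, and
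$$|Q|_{2p}\le K|Q|_p,\qquad K=3^{d/2}\alpha.$$

Put $M(p)=\max|Q_{J,l}|_p$ and $T(x)=\max\mathbf P(|Q_{J,l}|>x)$, with maxima as in (1.5). Let $C_0\ge1$ be the constant in (1.4). If $M(2)=0$ then $U=0$, so assume $M(2)>0$. The Paley–Zygmund inequality, applied to $Q^p$, gives
$$T(M(p)/2)\ge\tfrac12K^{-2p}.$$

We prove (1.5) with $C=2C_0K^4$. If $x<M(2)/2$, its right side is at least $1$. If $x\ge M(p)/2$ for all $p=2,4,8,\dots$, then $|U|\le2C_0x$ almost surely, and its left side vanishes. Otherwise there is an even $p$ with $M(p)/2\le x<M(2p)/2$. Chebyshev's inequality and (1.4) then give
$$\mathbf P(|U|>Cx)\le K^{-4p}\le2T(M(2p)/2)\le2T(x).\qquad∎$$

**Example 1.** Let $d=2$, $b\equiv1$ and $\Phi_{ij}=\varepsilon_i\varepsilon_j\mathbf 1\{Y_i=Y_j\}$. Here the $Y_i$ are uniform on $n^2$ points, and all variables are independent. The kernels are canonical; let $W$ have their common law.

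The events $\{Y_i=Y_j\}$ are pairwise independent, and their probabilities add up to some $\lambda\in[1/4,1/2]$. Exactly one of them occurs with probability at least $\lambda-\lambda^2$. Thus $\mathbf P(|U|=1)\ge3/16$.

On the other hand $\mathbf P(Q_l\ne0)\le1/n$, so (1.5) cannot hold with a constant depending only on $d$. Also $|Q_l|_2\le1$, whence $|Q_l|_p\le n^{1/2-1/p}\to0$ for $p<2$. So (1.4) fails for every $p<2$.

## 4. Applications: estimates in terms of the weights.

In this section the kernels are canonical and $p\ge2$. Let $b_{i,l}$ be the slice of $b$ on which $i_l=i$, and let $\beta(i,l)$ be its Euclidean norm. The letter $g$ denotes standard Gaussian variables.

**Corollary 1.** *Under (1.2),*
$$|U|_p\le C(d)\,p^{(d-1)/2}\max_l\Big|\sum_i\beta(i,l)W(i)\Big|_p.$$

**Proof.** By (3.1), $|F_i^l|_{2t}\le p^{(d-1)/2}\beta(i,l)$. Expand $\mathbf EQ_l^{2t}$ and apply Hölder's inequality to the products of the $F_i^l$. This gives
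$$\Lambda_l\le p^{(d-1)/2}\Big\{\Big|\sum_i\beta(i,l)W(i)\Big|_{2t}+|W|_p\Big(\sum_i\beta^p(i,l)\Big)^{1/p}\Big\}. \tag{4.1}$$
Now use Theorem 4, and bound the braces by (2.6) in the case $d=1$. ∎

**Proof of Theorem 3.** *Upper bounds.* For $b\in B$ we have $\sum_i\beta^2(i,l)=1$. For $1\le k\le t$,
$$\mathbf EW^{2k}\le(2k)^k\rho^{2k}\le(2e\rho^2)^kk!\le(2e\rho^2)^k\,\mathbf Eg^{2k}.$$
By termwise comparison with a Gaussian sum, the first term in the braces of (4.1) is at most $\sqrt{2ep}\,\rho$. The second is at most $\sqrt p\,\rho$. With Theorem 4, this proves the upper bound in (a).

For (b), take $\mathbf P(|W|>y)=\exp(-y^q)$. Then $|W|_s\le C(q)s^{1/q}$, and (a) gives $|U|_p\le Ap^{1/N}$ with $A=A(d,q)$. Apply Chebyshev's inequality with $p=(x/(eA))^N$, which is at least $2$ for large $x$.

*Lower bounds.* Let $A_1,\dots,A_d$ be consecutive blocks of integers. Let $b\in B$ be constant on $A_1\times\dots\times A_d$ and zero elsewhere. Then
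$$Q_1=\Big(|A_1|^{-1/2}\sum_{i\in A_1}W(i)\Big)\prod_{m=2}^d\Big(|A_m|^{-1/2}\sum_{i\in A_m}\varepsilon(i,m)\Big), \tag{4.2}$$
and the factors are independent.

For (a), fix $s\in[2,p]$ and put $k=\lfloor p/s\rfloor$. With probability $2^{-k}$, independently of the moduli, the $k$ copies of $W$ all have positive sign. The arithmetic–geometric mean inequality then gives
$$\Big|k^{-1/2}\sum_{i\le k}W(i)\Big|_p\ge2^{-k/p}\sqrt k\,|W|_{p/k}\ge\tfrac12\sqrt{p/s}\,|W|_s.$$
Use this for the first factor of (4.2), with $|A_1|=k$. For the other factors use the same bound with a sign in place of $W$, with $s=2$ and $|A_m|=t$. Then maximize over $s$.

For (b), let $x\ge1$, $k=\lceil x^N\rceil$ and $|A_2|=\dots=|A_d|=k$. Require all the signs $\varepsilon(i,m)$ in (4.2) to equal $1$. If $q\le2$, take $A_1=\{1\}$ and require $W(1)>k^{1/q}$. If $q>2$, take $|A_1|=k$ and require $W(i)>1$ for all $i\in A_1$. In both cases the event has probability at least $(2^de)^{-k}$, and on it $Q_1>k^{1/N}\ge x$. ∎

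For special laws Theorem 1 gives finer deterministic bounds. For a partition $\mathcal P$ of $\{1,\dots,d\}$ put
$$\|b\|_{\mathcal P}=\sup\Big\{\sum_Ib(I)\prod_{J\in\mathcal P}x_J(I_J):\ \sum x_J^2\le1\text{ for each }J\Big\},\qquad\Gamma_p(b)=\sum_{\mathcal P}p^{|\mathcal P|/2}\|b\|_{\mathcal P}.$$
Latała [7] proved that $|\sum_Ib(I)\prod_mg(i_m,m)|_p$, with independent $g(i,m)$, is comparable to $\Gamma_p(b)$ up to constants depending on $d$.

**Corollary 2.** *Let $d\ge2$.*

*(a) If $|\Phi_I|_s\le\sqrt s$ for all $I$ and $2\le s\le p$, then $|U|_p\le C(d)\Gamma_p(b)$.*

*(b) If (1.2) holds and $x\mapsto\log\mathbf P(|W|\ge x)$ is convex on $[0,\infty)$, then*
$$|U|_p\le C(d)\Big\{|W|_2\,\Gamma_p(b)+|W|_p\max_l\Big(\sum_i\Gamma_p(b_{i,l})^p\Big)^{1/p}\Big\},$$
*where the slices are regarded as arrays of order $d-1$.*

**Proof.** By Jensen's inequality, a family of signs may be replaced by Gaussians at the cost of a factor $\sqrt{\pi/2}$. Part (a) therefore follows from [7] and Theorem 1, with $W$ an absolute multiple of $g$.

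For the laws in (b), Hitczenko, Montgomery-Smith and Oleszkiewicz [14] proved that
$$\Big|\sum_iy_iW(i)\Big|_p\le C\big(\sqrt p\,|W|_2\|y\|_{\ell_2}+|W|_p\|y\|_{\ell_p}\big)$$
with an absolute constant. Apply this conditionally with $y_i=F_i^l$. Then use
$$\sqrt p\,\Big|\Big(\sum_i(F_i^l)^2\Big)^{1/2}\Big|_p\le C\Big|\sum_ig_iF_i^l\Big|_p\le C(d)\Gamma_p(b),\qquad|F_i^l|_p\le C(d)\Gamma_p(b_{i,l}),$$
and conclude by Theorem 1. ∎

Part (b) covers the tails $\exp(-x^q)$ with $q\le1$, and $(1+x)^{-\gamma}$ with $\gamma>p$.

## 5. Kernels with different laws.

Now let each kernel have its own prescribed law. Let $\varphi_I$ be the nonincreasing rearrangement of $|\Phi_I|$ on $(0,1)$. Let $\tau(i)$ be independent uniform variables on $(0,1)$, independent of the signs. The analogue of $Q_l$ is
$$\widetilde Q_l=\sum_Ib(I)\,\varphi_I(\tau(i_l))\prod_{m=1}^d\varepsilon(i_m,m).$$
Its kernels are canonical, and their moduli have the laws of the $|\Phi_I|$. If each $|\Phi_I|$ is distributed as $|W|$, then $\widetilde Q_l$ is distributed as $Q_l$.

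**Theorem 5.** *Let the kernels be canonical, with $|\Phi_I|_{2s}\le\alpha|\Phi_I|_s<\infty$ for all $I$ and $s\ge2$, where $\alpha\ge1$. Then for every even $p\ge2$,*
$$|U|_p\le C(d,\alpha)\max_l|\widetilde Q_l|_p.$$

**Proof.** By (2.7) with $j=t=p/2$ and by (2.4), it suffices to bound $\sum_{G\sim G'}\mathbf Ea_Ga_{G'}$. Fix such a pair, with common degrees $k_v$, and put $s_e=2\max_{v\in e}k_v$. The weights $1/s_e$ on the concatenated word $GG'$ satisfy the hypothesis of (2.5). Hence
$$\mathbf Ea_Ga_{G'}\le\prod_{e\in GG'}b_e|\Phi_e|_{s_e}.$$

By the Paley–Zygmund inequality, $|\Phi_e|_s\le2\varphi_e(u)$ whenever $s\ge2$ and $u<(2\alpha)^{-2s}$. The event that $\tau(v)<(2\alpha)^{-4k_v}$ for all $v$ has probability $(2\alpha)^{-2dp}$. On this event $|\Phi_e|_{s_e}\le2\sum_l\varphi_e(\tau(e_l))$ for every $e\in GG'$. Therefore
$$\mathbf Ea_Ga_{G'}\le2^p(2\alpha)^{2dp}\,\mathbf E\prod_{e\in GG'}\Big(b_e\sum_l\varphi_e(\tau(e_l))\Big).$$
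The expectations on the right are terms of the nonnegative expansion of $\mathbf E(\sum_l\widetilde Q_l)^p$. Sum over the pairs and apply the triangle inequality. ∎

In contrast with Theorem 1, the constant here cannot depend on $d$ alone.

**Example 2.** Let $d=2$, let $p$ be even, and let $0<\delta<1$. For $k\le p$ and $i\le n$ take independent symmetric variables $\xi_{k,i}$ and $\eta_{k,i}$. Each has modulus $\delta^{-k/2}$ with probability $\delta^k$ and is zero otherwise. List the $\xi$ before the $\eta$, and put
$$U=n^{-1}\sum_{k,i}\sum_{h,j}\xi_{k,i}\,\eta_{h,j}.$$
By the central limit theorem, with convergence of moments, $|U|_p\to p|g|_p^2$ as $n\to\infty$. This limit is of order $p^2$.

The rearrangement of $|\xi_{k,i}\eta_{h,j}|$ is $\delta^{-(k+h)/2}\mathbf 1_{(0,\delta^{k+h})}$. So $\widetilde Q_1$ converges in law, with all moments, to $\sum_{k,h}g_{k,h}g'_h$. Here the $g'_h$ are independent of each other and of the Gaussian array $(g_{k,h})$. The rows of that array are independent, and $\mathbf Eg_{k,h}g_{k,h'}=\delta^{|h-h'|/2}$. As $\delta\to0$, the $L_p$ norm of the limit tends to
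$$\sqrt p\,|g|_p\,\Big|\Big(\sum_{h\le p}(g'_h)^2\Big)^{1/2}\Big|_p\le\sqrt2\,p^{3/2}.$$
The same holds for $\widetilde Q_2$. Thus $|U|_p/\max_l|\widetilde Q_l|_p$ can exceed $c\sqrt p$, with an absolute constant $c>0$.
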